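# Sharp rates and an exact design criterion for honest domain selection in the varying coefficient model

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain selection asks where a varying coefficient is nonzero. We determine the smallest effect that can be selected when the falsely selected region must be controlled for all coefficients of Hölder smoothness $\beta\ge0$, and the effect must be found when the smoothness is $s\ge\beta$. The predictors are bounded, the index has a regular density on $[0,1]^d$, and the errors have bounded fourth moments and a variance that is an unknown function of the index.

For every known nonsingular design with predictors independent of the index, we give matching upper and lower bounds. The exponent of the rate depends on the design through one rational number $\rho\in[0,1]$, defined by a semidefinite error bound. This number matters when $\beta<d/4$ and $s>2\beta$. For $\beta=0$ and $s\ge d/2$ the rate is $n^{-\rho/4}$. Every rational value occurs, and with $p\ge2$ predictors the smallest positive value is $2^{2-p}$. We have $\rho=0$ exactly when a nonnegative quadratic form involving the predictor is constant on the design, as happens for every D-optimal design.

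For known, uniformly nonsingular designs that vary with the index, we give upper and lower bounds in terms of one modulus when $\beta=0$ and $s\ge d/2$. If the conditional moments of the predictors are known or Hölder continuous, the same geometric condition decides where the domain of every continuous coefficient can be recovered consistently.

**Keywords:** Domain selection; Facial reduction; Honest inference; Minimax rate; Optimal design

## 1. Introduction

In the varying coefficient model (Hastie and Tibshirani, 1993; Fan and Zhang, 1999), a response depends on predictors $\mathbf x\in\mathbb R^p$ through coefficients that change with an index $U\in[0,1]^d$:

$$Y=\mathbf x^\top\mathbf a(U)+\varepsilon,\qquad E(\varepsilon\mid U,\mathbf x)=0,\qquad \operatorname{Var}(\varepsilon\mid U,\mathbf x)=\sigma^2(U).\tag{1}$$

The domain of the $j$th predictor is $S=\{u:a_j(u)\ne0\}$. Kong, Bondell and Wu (2015) proposed to estimate it by penalized local polynomial regression and gave a pointwise oracle property. Related methods appear in James, Wang and Zhu (2009), Brooks, Zhu and Lu (2014) and Yang, Kang and Li (2022). Klopp and Pensky (2015) found minimax estimation rates when entire coefficient functions vanish.

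A selection threshold has to exceed the smoothing bias. If the smoothness is unknown, a weak effect spread over a region may be confused with a stronger effect on a finely scattered part of it. For super-level sets of a regression function, Reeve, Cannings and Samworth (2023) showed that error control leaves no power when the smoothness constant is unknown, and found optimal rates when it is known. Barber (2020) and Lee and Barber (2021) proved related limits for distribution-free confidence intervals. Boeken et al. (2026) and Sutherland (2026) studied such limits for consistent tests of conditional independence.

For honest $L^2$ confidence sets, two benchmarks are classical. With known noise variance and no smoothness guarantee, the best radius is $n^{-1/4}$ (Li, 1989). With guaranteed smoothness $\beta$, the testing rate $n^{-2\beta/(4\beta+d)}$ governs adaptation (Robins and van der Vaart, 2006; see Aronow and Lopatto, 2026, for recent work).

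Model (1) contains a further source of information. An error $\boldsymbol\delta$ in the fitted coefficients adds $\{\mathbf x^\top\boldsymbol\delta(U)\}^2$ to the mean squared residual. This term varies with $\mathbf x$, while $\sigma^2(U)$ does not. The same observation underlies random coefficient regression (Hildreth and Houck, 1968). In that model, Hermann and Holzmann (2021) showed that a product design with three levels per predictor identifies the covariance matrix, and they used semidefinite programs for partial identification.

In this paper we determine how much this information is worth for domain selection. Throughout, the predictors are bounded, the index density is bounded above and below, and the errors have bounded fourth moments. Put

$$r_n=n^{-s/(2s+d)},\qquad A_b=n^{-2b/(4b+d)}.$$

For a known nonsingular design with $\mathbf x$ independent of $U$, we prove that the smallest selectable effect is of order

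$$t_n=\max\Big\{r_n,\ A_\beta^{\,1-\rho}\,\operatorname{median}\big(A_\beta,\,n^{-1/4},\,A_s\big)^{\rho}\Big\},\tag{2}$$

where $\rho$ is an exponent of the law of $\mathbf x$. The two classical benchmarks correspond to $\rho=1$ and $\rho=0$. To our knowledge, the rates in between are new. They occur in ordinary models: for the linear term of a quadratic regression with at least five levels, $\beta=0$ and $s\ge d/2$ give $n^{-1/8}$.

We then classify the exponents, using the facial reduction argument of Borwein and Wolkowicz (1981) and Sturm (2000). We also treat designs that vary with $U$. When their conditional moments are known or Hölder continuous, we obtain a necessary and sufficient condition for consistent selection of all continuous coefficients.

Section 2 defines the problem and the exponent. Section 3 describes the selectors, and Section 4 states their properties and the lower bounds. Section 5 contains examples and Section 6 a discussion. The main proofs are in the appendices.

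## 2. Honest domain selection for the varying coefficient model

We observe $n$ independent copies of $(U,\mathbf x,Y)$. The *design* is the law of $(U,\mathbf x)$, and $\mu$ is the law of $U$. We fix $j$ and write $\mathbf e_j$ for the $j$th unit vector. Function norms are taken with respect to the design. Matrices carry the Frobenius norm and inner product, and $C\succeq0$ means positive semidefinite.

For a given design, let $\mathcal P(B)$ be the set of laws satisfying (1) with $\mathbf a$ measurable, $|\mathbf a|\le B$ and $E(\varepsilon^4\mid U,\mathbf x)\le(2B)^4$. Put $\mathcal H(0)=\mathcal P(1)$. For $\beta>0$, let $\mathcal H(\beta)\subset\mathcal P(1)$ require in addition that:

- the derivatives of each coefficient up to order $\lceil\beta\rceil-1$ are bounded by one;
- those of that order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant one.

A *selector* is a jointly measurable, data-dependent set $\hat S\subset[0,1]^d$. Fix $0\le\beta\le s$ with $s>0$, and fix $\gamma\in(0,1/10]$. We ask for honesty,

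$$P\{\mu(\hat S\setminus S)>\alpha\}\le\gamma\quad\text{for all }P\in\mathcal H(\beta),\tag{3}$$

and for power against effects of size $t$,

$$P\big\{\mu(\{|a_j|\ge t\}\setminus\hat S)>\alpha\big\}\le\gamma\quad\text{for all }P\in\mathcal H(s).\tag{4}$$

Let $\alpha_n(t)$ be the infimum of the $\alpha$ for which some selector satisfies both. It is nonincreasing in $t$. No margin condition or restriction on the shape of $S$ is imposed. The letters $c,K$ denote positive constants that may depend on the design, $\beta$, $s$ and $\gamma$, but not on $n$, $t$ or $\alpha$.

### 2.1. The design exponent

Let $\Omega(u)=E(\mathbf x\mathbf x^\top\mid U=u)$. For symmetric $C$, define

$$\Gamma_u(C)=E\big[\{\mathbf x^\top C\mathbf x-\langle C,\Omega(u)\rangle\}\,\mathbf x\mathbf x^\top\mid U=u\big].$$

Then $\langle M,\Gamma_u(C)\rangle$ is the conditional covariance of $\mathbf x^\top M\mathbf x$ and $\mathbf x^\top C\mathbf x$, so $\Gamma_u$ is self-adjoint.

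Consider one law of $\mathbf x$ on the unit ball, and drop $u$. The kernel $\mathcal N$ of $\Gamma$ consists of the $C$ for which $\mathbf x^\top C\mathbf x$ is almost surely constant. The seminorms $\operatorname{sd}(\mathbf x^\top C\mathbf x)$, $\|\Gamma(C)\|$ and $\operatorname{dist}(C,\mathcal N)$ have the same kernel and are therefore equivalent. Define

$$\omega(v)=\max\{C_{jj}:\ C\succeq0,\ \operatorname{tr}C\le1,\ \operatorname{sd}(\mathbf x^\top C\mathbf x)\le v\}.$$

This function is nondecreasing, and $v\le\omega(v)\le1$ on $(0,1]$. It is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic at $0+$ to a constant times a rational power (van den Dries and Miller, 1996). Hence

$$\omega(v)\asymp v^\rho\quad(0<v\le1)$$

for a unique rational $\rho\in[0,1]$, which we call the *design exponent*. By homogeneity, there is $K_2\ge1$ such that

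$$C_{jj}\le K_2(\operatorname{tr}C)^{1-\rho}\min\{\operatorname{tr}C,\|\Gamma(C)\|\}^{\rho}\quad\text{for all }C\succeq0.\tag{5}$$

We call the law *blind to $j$* if $\mathcal N$ contains some $C\succeq0$ with $C_{jj}>0$. The predictors then lie on a centered, possibly degenerate, ellipsoid or elliptic cylinder whose equation involves $x_j$. For a general design, $\mathcal B_j$ denotes the set of $u$ at which the conditional law of $\mathbf x$ is blind to $j$.

## 3. Validated local polynomial estimation

### 3.1. Algorithms

The *$m$-grid* divides $[0,1]^d$ into $m^d$ equal cubes. Let $\Pi_m$ be the orthogonal projection in $L^2(\mu)$ onto functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cube, and let $L_m$ be its kernel. Let $m_*$ and $m_b$ be the smallest powers of two not below $n^{1/(2s+d)}$ and $n^{2/(4b+d)}$. The grids $m_*\le m_s\le m_\beta$ are nested.

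From the first $n_1=\lfloor n/2\rfloor$ observations, compute

$$\tilde{\mathbf a}(u)=\frac1{n_1}\sum_{i\le n_1}L_{m_*}(u,U_i)\,\Omega(U_i)^{-1}\mathbf x_iY_i.$$

The pilot $\hat{\mathbf a}$ equals $\tilde{\mathbf a}$ on each cube where $\sup|\tilde{\mathbf a}|\le2$, and is zero on the other cubes.

Suppose now that $\mathbf x$ is independent of $U$. On the remaining $n_2$ observations, put $R_i=Y_i-\mathbf x_i^\top\hat{\mathbf a}(U_i)$ and $\mathbf W_i=\Omega^{-1}\mathbf x_iR_i$. For $b\in\{\beta,s\}$, compute

$$T=\frac1{n_2}\sum_i(\mathbf x_i\mathbf x_i^\top-\Omega)R_i^2,\qquad V_b=\frac1{n_2(n_2-1)}\sum_{i\ne l}L_{m_b}(U_i,U_l)\mathbf W_i\mathbf W_l^\top .$$

The statistic $V_b$ is a matrix version of that of Robins and van der Vaart (2006). It measures the pilot's error in all directions, but only down to the scale $1/m_b$. The statistic $T$ measures the error at all scales, but only through $\Gamma$.

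### 3.2. Tuning of the threshold

For a sufficiently large constant $K_1$, put

$$D_b=2(\operatorname{tr}V_b)_++K_1A_b^2,\qquad N=\|T-\Gamma(V_s)\|+K_1\max(n^{-1/2},A_s^2).$$

Inequality (5) combines these quantities into a bound on the squared error of $\hat a_j$, and this bound sets the threshold:

$$\hat B=D_s+K_2D_\beta^{1-\rho}\min(D_\beta,N)^\rho,\qquad \hat S=\{u:\hat a_j(u)^2>\hat B/\alpha\}.\tag{6}$$

### 3.3. Selection without a smoothness parameter

The following version allows the design to vary with $U$. Round $i$ uses the first $2^i$ observations for fitting, the next $2^i$ for validation, and the grid $m=2^{\lfloor i/(2d)\rfloor}$. Let $\hat\Omega_i(u)$ and $\hat\Gamma_{i,u}$ be the true quantities if these are known. Otherwise use their empirical versions on the cube containing $u$, computed from the fitting sample and set to zero on empty cubes. For each integer *level* $1\le k\le\sqrt i$:

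1. Let $\hat{\mathbf a}_{ik}$ be a least squares fit among functions that are constant on cubes and bounded in norm by $k$.
2. Let $G_{ik}$ be the set of $u$ at which some symmetric $M$ satisfies
$$\|M\|\le2^k,\qquad\hat\Gamma_{i,u}(M)+k^{-6}I\succeq\mathbf e_j\mathbf e_j^\top .$$
Let $M_{ik}(u)$ be the solution of least norm on $G_{ik}$, and zero elsewhere.
3. Let $T_{ik}$ be the validation average of
$$\langle M_{ik}(U),\mathbf x\mathbf x^\top-\hat\Omega_i(U)\rangle\{Y-\mathbf x^\top\hat{\mathbf a}_{ik}(U)\}^2.$$
Level $k$ *passes* if $T_{ik}\le k^{-4}$.

At sample size $n$, take the largest level $k$ that has passed in a completed round, and the first round $i$ in which it passed. Select $\hat S_n=\{u:|\hat a_{ik,j}(u)|>1/k\}$. If no level has passed, select the empty set.

## 4. Asymptotic properties

**Conditions (A)**

(A1) $|\mathbf x|\le1$, and $U$ has a density on $[0,1]^d$ that is bounded away from zero and infinity.

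(A2) The design is known, and the eigenvalues of $\Omega(u)$ are bounded away from zero.

(A3) $\mathbf x$ is independent of $U$.

(A4) The conditional moments of $\mathbf x$ of orders two and four are either known, or Hölder continuous in $u$ with some unknown positive exponent.

Bounded predictors satisfy the first part of (A1) after rescaling, which does not change $\rho$. Condition (A3) holds when the predictors are randomized independently of the index.

**Theorem 1.** *Assume (A1)–(A3). Let $0\le\beta\le s$ with $s>0$, and define $t_n$ by (2). There are $c,K>0$ such that the following hold for all large $n$.*

*(a) For every $\alpha\in(0,1)$, the selector (6) satisfies (3), and it satisfies (4) for every $t\ge Kt_n/\sqrt\alpha$.*

*(b) $\alpha_n(ct_n)\ge1/10$.*

Thus, for each fixed $\alpha<1/10$, the smallest selectable effect has exact order $t_n$. If $s\le2\beta$, then $t_n=r_n$. If $\beta\ge d/4$, then $t_n=\max(r_n,A_\beta)$. In the remaining range the design can change the exponent.

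**Theorem 2.** *For any law of $\mathbf x$ on the unit ball of $\mathbb R^p$:*

*(a) $\rho=0$ if and only if the law is blind to $j$;*

*(b) otherwise $\rho\ge\min(1,2^{2-p})$.*

*The bound in (b) is attained by a nonsingular design for every $p\ge2$. Every rational number in $[0,1]$ is the exponent of some nonsingular design.*

**Corollary 1.** *Assume (A1)–(A3), $\beta=0$, $s\ge d/2$ and $p\ge2$. Then $t_n=n^{-\rho/4}$. For a blind design the smallest selectable effect does not tend to zero. For any other design its order lies between $n^{-1/4}$ and $n^{-1/2^p}$, and both ends are attained.*

The next result removes (A3) and covers tolerances $\alpha$ that tend to zero. A *perturbation* is a random vector $\boldsymbol\xi$ with $|\boldsymbol\xi|\le1$ that is conditionally independent of $\mathbf x$ given $U$. Put

$$\bar q_{\boldsymbol\xi}=E\{(\mathbf x^\top\boldsymbol\xi)^2\mid U,\mathbf x\}-E\{(\mathbf x^\top\boldsymbol\xi)^2\mid U\},$$

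$$\Delta_n(t)=\sup\{P(|\xi_j|\ge t):\ \|\bar q_{\boldsymbol\xi}\|_2\le n^{-1/2}\}.$$

This is a modulus of continuity in the spirit of Donoho and Liu (1991). It depends only on the design.

**Theorem 3.** *Assume (A1) and (A2), with $\beta=0$ and $s\ge d/2$. For all $n\ge4$ and $t>0$,*

$$\tfrac18\,\Delta_n(3t)\le\alpha_n(t)\le K\Delta_n(t/6).$$

Finally, we ask only for consistency at each fixed law.

**Theorem 4.** *Assume (A1).*

*(a) Under (A4), take any $B$ and any law in $\mathcal P(B)$. With probability one, the selector of Section 3.3 has the following property. For $\mu$-almost every $u\notin\mathcal B_j$, we have $1\{u\in\hat S_n\}=1\{u\in S\}$ for all large $n$.*

*(b) Let $\hat S_n$ be any selectors, possibly depending on the design. Suppose that $E\mu(\mathcal B_j\setminus\hat S_n)\to0$ for every law in $\mathcal P(1)$ with $\mathbf a\in C^\infty$ and $a_j>0$ everywhere. Then for each $\kappa\in(0,1)$ there is a continuous $\mathbf a$ with $|\mathbf a|\le1$ such that, under independent $N(0,1)$ errors,*

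$$\mu(\mathcal B_j\cap S)\le\kappa\qquad\text{and}\qquad\liminf_nE\mu(\mathcal B_j\setminus\hat S_n)=0.$$

*(c) Statement (b) holds for every design with $[0,1]^d$ in place of $\mathcal B_j$, if its hypothesis is also required when the error variance depends on $\mathbf x$.*

Under (A1) and (A4), therefore, a selector with $E\mu(\hat S_n\triangle S)\to0$ for all laws in $\bigcup_B\mathcal P(B)$ with continuous coefficients exists **if and only if** $\mu(\mathcal B_j)=0$.

Part (c) applies to the nonzero set of any estimator that converges in measure for smooth coefficients under general heteroscedasticity. Every such estimator fails to select consistently for some continuous coefficient, even with Gaussian errors.

## 5. Examples

We suppress the constant factor needed to make $|\mathbf x|\le1$.

### 5.1. Example 1: linear and optimal designs

Suppose the support contains three points that differ only in coordinate $j$. For $C\in\mathcal N$, the restriction of $\mathbf x^\top C\mathbf x$ to their line is a quadratic that takes one value three times. Hence $C_{jj}=0$ on $\mathcal N$. It follows that $|C_{jj}|\le K\operatorname{dist}(C,\mathcal N)$, so $\rho=1$.

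An intercept has $\rho=0$. So does a two-valued predictor in a model with an intercept, because its squared distance from the midpoint of its two values is constant.

A D-optimal design measure on a compact region satisfies $\mathbf x^\top\Omega^{-1}\mathbf x\le p$ on the region (Kiefer and Wolfowitz, 1960). The left side has mean $p$, so equality holds almost surely. Taking $C=\Omega^{-1}$ shows that *every D-optimal design is blind to every coefficient*.

### 5.2. Example 2: polynomial regression

Let $\mathbf x=(1,z,\dots,z^m)^\top$ with $z$ bounded, and let $x_j=z^k$. Estimation requires $m+1$ levels of $z$. We claim that

$$\rho=\begin{cases}k/m,&\text{if }z\text{ has more than }2m\text{ support points},\\0,&\text{otherwise.}\end{cases}$$

Recall that a nonnegative polynomial of degree at most $2m$ is a sum of squares of polynomials of degree at most $m$.

In the first case, put $R=v^{-1/(2m)}$. If $C$ is feasible for $\omega(v)$, the nonconstant coefficients of $q(z)=\mathbf x^\top C\mathbf x$ are $O(v)$. So $q\le K$ on $[-R,R]$. The monomials have a positive definite Gram matrix on $[-1,1]$, which gives

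$$R^{2k}C_{jj}\le K\int_{-1}^1q(Ry)\,dy\le K.$$

Conversely, $1+z^{2m}-z^{2k}\ge0$, so $1+z^{2m}=\mathbf x^\top C\mathbf x$ for some $C\succeq\mathbf e_j\mathbf e_j^\top$. Replacing $z$ by $z/R$ yields a matrix with bounded trace, $j$th diagonal entry at least $R^{-2k}$, and a quadratic form of standard deviation $O(v)$. Hence $\omega(v)\asymp v^{k/m}$.

In the second case, take a monic polynomial $f$ of degree $2m$ that vanishes on the support. For large $K$, $f+K-z^{2k}/2$ is nonnegative. Thus $f+K=\mathbf x^\top C\mathbf x$ with $C\succeq0$ and $C_{jj}\ge1/2$, and the design is blind.

### 5.3. Example 3: the slowest design

Let $\mathbf x=(1,z,z^2,z^4,\dots,z^{2^{p-2}})^\top$, where $z$ is bounded with infinite support, and let $x_j=z$. This adapts the repeated-squaring example of Sturm (2000). A sum of squared polynomials is constant only if each polynomial is constant, so the design is not blind. On the other hand,

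$$z^2+\sum_{l=1}^{p-2}2^{-l}(1-z^{2^l})^2=1-2^{2-p}+2^{2-p}z^{2^{p-1}}.$$

Replacing $z$ by $z/R$ gives $\omega(v)\ge cv^{2^{2-p}}$. Together with Theorem 2(b), this shows $\rho=2^{2-p}$.

**Table 1.** Order of the smallest selectable effect under (A1)–(A3), for $s\ge d/2$.

| Design and coefficient | $\rho$ | $\beta=0$ | $\beta=1,\ d=10$ |
|---|---|---|---|
| Straight line, at least 3 levels, slope | $1$ | $n^{-1/4}$ | $n^{-1/4}$ |
| Quadratic, at least 5 levels, linear term | $1/2$ | $n^{-1/8}$ | $n^{-11/56}$ |
| Cubic, at least 7 levels, linear term | $1/3$ | $n^{-1/12}$ | $n^{-5/28}$ |
| D-optimal, any term | $0$ | $1$ | $n^{-1/7}$ |

## 6. Conclusion and Discussions

When little smoothness can be guaranteed, the difficulty of domain selection is set by how nearly a nonnegative quadratic form can be constant on the design. Designs that are optimal for estimation can be the worst for this purpose, and additional levels can restore a polynomial rate.

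The results have several restrictions. The upper bounds in Theorems 1 and 3 use the design and $s$, and their constants have not been calibrated for practice. The lower bounds compare with non-Gaussian errors whose higher moments may depend on $\mathbf x$. Model (1) allows such errors, but a narrower error model could give different answers. Adaptation to $s$ and sharp rates for an unknown design that varies with the index are not treated here.

## Appendix A. Lemmas

Write $\boldsymbol\delta=\mathbf a-\hat{\mathbf a}$ for the error of the pilot in Section 3.1. Then $|\boldsymbol\delta|\le3$ on $\mathcal P(1)$. We will use

$$m_b^{-b}\asymp A_b,\qquad m_b^{d/2}/n\asymp A_b^2,\qquad n^{-1/2}\le A_s\le\min(r_n,A_\beta).$$

**Lemma 1.** *Assume (A1) and (A2). On $\mathcal H(b)$ with $0\le b\le s$, we have $\|\mathbf a-\Pi_m\mathbf a\|_\infty\le Km^{-b}$. On $\mathcal H(s)$, we have $E\|\boldsymbol\delta\|_4^4\le Kr_n^4$.*

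**Lemma 2.** *Assume (A1)–(A3). Put $\Sigma=\int\boldsymbol\delta\boldsymbol\delta^\top d\mu$ and $\Sigma_b=\int(\Pi_{m_b}\boldsymbol\delta)(\Pi_{m_b}\boldsymbol\delta)^\top d\mu$. For every law in $\mathcal P(1)$, with probability at least $1-\gamma/2$,*

$$\|T-\Gamma(\Sigma)\|\le Kn^{-1/2},\qquad\|V_b-\Sigma_b\|\le K\{(\operatorname{tr}\Sigma_b/n)^{1/2}+A_b^2\}\quad(b=\beta,s).$$

A *block field* of grid $m$ and amplitude $A$ is a random function $u\mapsto F(u,\zeta_{l(u)})\in\mathbb R^p$. Here $l(u)$ is the cube containing $u$, the labels $\zeta_l$ are independent and identically distributed, $|F|\le A$, and $EF(u,\zeta_l)=0$ for every $u$. Its *cost* is $nA^2m^{-d/2}$.

**Lemma 3.** *Assume (A1). Let $\boldsymbol\eta_0,\boldsymbol\eta_1$ be finite sums of independent block fields with $|\boldsymbol\eta_k|\le1/2$, and let $0<\tau\le1/2$. Suppose that, for every realization:*

- *$\tau\mathbf e_j+\boldsymbol\eta_0$ meets the smoothness restriction of $\mathcal H(\beta)$;*
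- *$\tau\mathbf e_j+\boldsymbol\eta_1$ meets that of $\mathcal H(s)$, and $\tau+\eta_{1j}\ge t$ everywhere.*

*Put $q_k(u,\mathbf x)=E[\{\mathbf x^\top\boldsymbol\eta_k(u)\}^2]$, averaging over the labels, and*

$$\bar q=q_0-q_1-E(q_0-q_1\mid U),\qquad\theta=\sqrt n\,\|\bar q\|_2+K_0\times(\text{total cost}),$$

*where $K_0$ depends only on the density bound. Then, for every $\alpha>\alpha_n(t)$,*

$$P\big[\mu\{u:\eta_{0j}(u)=-\tau\}\le2\alpha\big]\ge1-2\gamma-\theta.$$

We also need one construction. For $C\succeq0$ with $C_{jj}>0$, let $\mathbf c=C\mathbf e_j/\sqrt{C_{jj}}$. By Cauchy–Schwarz, $C-\mathbf c\mathbf c^\top\succeq0$, and this matrix annihilates $\mathbf e_j$. With independent random signs $\chi_0$ and $\boldsymbol\chi=(\chi_1,\dots,\chi_p)^\top$, put

$$\boldsymbol\xi(C)=\chi_0\mathbf c+(C-\mathbf c\mathbf c^\top)^{1/2}\boldsymbol\chi.\tag{A.1}$$

This vector has mean zero, covariance $C$, norm at most $K\sqrt{\operatorname{tr}C}$, and $j$th coordinate $\chi_0\sqrt{C_{jj}}$.

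## Appendix B. Proof of Lemmas

**Proof of Lemma 1.** By the density bounds, $|L_m(u,u')|\le Km^d$, and $L_m$ vanishes unless $u,u'$ share a cube. So $\Pi_m$ is bounded in supremum norm, uniformly in $m$. It reproduces the Taylor polynomials of $\mathbf a$ on the cubes, which gives the first claim.

The summands defining $\tilde{\mathbf a}(u)$ have mean $\Pi_{m_*}\mathbf a(u)$, second moment at most $Km_*^d$, and fourth moment at most $Km_*^{3d}$. The fourth central moment of their average is therefore at most

$$K\{(m_*^d/n)^2+(m_*^d/n)^3\}\le Kr_n^4.$$

Equivalence of norms on polynomials and the bias bound give $E\sup_J|\tilde{\mathbf a}-\mathbf a|^4\le Kr_n^4$ on each cube $J$. Truncation does not increase this supremum, since on a truncated cube $\sup_J|\tilde{\mathbf a}-\mathbf a|\ge1\ge\sup_J|\mathbf a|$. ∎

**Proof of Lemma 2.** Condition on the pilot. The residual $R=\varepsilon+\mathbf x^\top\boldsymbol\delta(U)$ has bounded conditional fourth moment, and

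$$E(R^2\mid U,\mathbf x)=\sigma^2(U)+\{\mathbf x^\top\boldsymbol\delta(U)\}^2,\qquad E(\mathbf W\mid U)=\boldsymbol\delta(U).$$

Hence $ET=\Gamma(\Sigma)$ with $E\|T-ET\|^2\le K/n$, and $EV_b=\Sigma_b$.

In the Hoeffding decomposition of $V_b$, the linear term averages centered, symmetrized copies of $\mathbf W\{\Pi_{m_b}\boldsymbol\delta(U)\}^\top$. Its mean square is at most $K\operatorname{tr}\Sigma_b/n$. The degenerate term has mean square at most

$$Kn^{-2}\iint L_{m_b}^2\,d\mu\,d\mu\le Km_b^d/n^2\le KA_b^4.$$

Chebyshev's inequality completes the proof. ∎

**Proof of Lemma 3.** Put

$$w_0=1-q_1\in[3/4,1],\qquad w_1=1-q_0+E(q_0-q_1\mid U)\in[1/2,5/4].$$

In mixture $k\in\{0,1\}$, draw the coefficient $\tau\mathbf e_j+\boldsymbol\eta_k$ once, and use the errors

$$\varepsilon=\mathbf x^\top\boldsymbol\eta_{1-k}^*(U)+\sqrt{w_k}\,Z.$$

Here $Z\sim N(0,1)$ and the copy $\boldsymbol\eta^*_{1-k}$ are drawn afresh for each observation. These errors are conditionally centered, and their conditional fourth moments are at most $16$. Their variances are $1$ and $1+E(q_0-q_1\mid U)$, which do not depend on $\mathbf x$. So the mixtures are supported on $\mathcal H(\beta)$ and $\mathcal H(s)$, respectively.

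We replace the shared labels of the coefficient by fresh labels for each observation, one block field at a time. This is a collision argument of the kind used by Lee and Barber (2021). Condition on the design points and on all other labels. The cubes are then independent. In a cube with $\nu\le1$ observations, nothing changes.

For $\nu\ge2$, compare either version with the Gaussian law obtained by deleting the field. The chi-squared divergence is $Ee^Q-1$, where

$$Q=\sum_{i=1}^{\nu}(\mathbf x_i^\top F_i)(\mathbf x_i^\top F_i')/w_k(U_i,\mathbf x_i)$$

and $(F_i),(F_i')$ are independent copies of the field values. We have $EQ=0$ and $|Q|\le2\nu A^2$. If $2\nu A^2\le1$, the divergence is at most $4\nu^2A^4$. The squared Hellinger distance between the two versions is then at most $16\nu^2A^4\le32\nu(\nu-1)A^4$. If $2\nu A^2>1$, this bound is trivial.

Summing over cubes and averaging over the design gives at most $Kn^2A^4m^{-d}$. So each replacement changes the law by at most $K_0$ times the cost, in total variation.

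After all replacements, the observations in mixture $k$ are independent, with

$$Y=\tau x_j+\mathbf x^\top(\boldsymbol\eta_0^*+\boldsymbol\eta_1^*)(U)+\sqrt{w_k}\,Z.$$

Now $w_0-w_1=\bar q$, and $y-1-\log y\le(y-1)^2$ for $y\ge1/2$. Hence the Kullback–Leibler divergence of $N(0,w_1)$ from $N(0,w_0)$ is at most $\bar q^2$. By data processing and Pinsker's inequality, the original mixtures are within $\theta$ in total variation.

Take a selector satisfying (3) and (4). The event $\mu(\hat S^c)\le\alpha$ has probability at least $1-\gamma$ under mixture 1, and hence at least $1-\gamma-\theta$ under mixture 0. Under mixture 0, also $\mu(\hat S\setminus S)\le\alpha$ with probability at least $1-\gamma$. Together these events imply $\mu(S^c)\le2\alpha$. ∎

## Appendix C. Proof of Theorems and Corollary

**Proof of Theorem 1(a).** Work on the event of Lemma 2. Since $1/n\le A_b^2$,

$$|\operatorname{tr}V_b-\operatorname{tr}\Sigma_b|\le\tfrac12\operatorname{tr}\Sigma_b+KA_b^2.\tag{C.1}$$

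The pilot lies in the range of both projections. Therefore

$$H:=\Sigma-\Sigma_s=\int(\mathbf a-\Pi_{m_s}\mathbf a)(\mathbf a-\Pi_{m_s}\mathbf a)^\top d\mu\succeq0,$$

$$\operatorname{tr}H\le\|\boldsymbol\delta\|_2^2=\operatorname{tr}\Sigma_\beta+\|\mathbf a-\Pi_{m_\beta}\mathbf a\|_2^2.$$

Lemma 2 also gives

$$\|T-\Gamma(V_s)-\Gamma(H)\|\le K\max(n^{-1/2},A_s^2).\tag{C.2}$$

On $\mathcal H(\beta)$, for $K_1$ large, these bounds and Lemma 1 yield $\operatorname{tr}\Sigma_s\le D_s$, $\operatorname{tr}H\le D_\beta$ and $\|\Gamma(H)\|\le N$. By (5),

$$\|\delta_j\|_2^2=(\Sigma_s)_{jj}+H_{jj}\le\hat B.$$

A falsely selected point has $\delta_j^2>\hat B/\alpha$, so Markov's inequality proves (3).

On $\mathcal H(s)$, Lemma 1 gives $\operatorname{tr}H\le KA_s^2$. It also gives $\|\boldsymbol\delta\|_2^2\le Kr_n^2$ outside a further event of probability $\gamma/2$. By (C.1) and (C.2),

$$D_s\le Kr_n^2,\qquad D_\beta\le K\max(r_n,A_\beta)^2,\qquad N\le K\max(n^{-1/4},A_s)^2.$$

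The median in (2) equals $\min\{A_\beta,\max(n^{-1/4},A_s)\}$. Considering $r_n\ge A_\beta$ and $r_n<A_\beta$ separately, we get $\hat B\le Kt_n^2$.

If $t\sqrt\alpha/t_n$ exceeds a large constant, the threshold $(\hat B/\alpha)^{1/2}$ is at most $t/2$. A missed point with $|a_j|\ge t$ then has $|\delta_j|\ge t/2$. Such points have mass at most $Kr_n^2/t^2\le\alpha$, which proves (4). ∎

**Proof of Theorem 1(b).** Take a smooth $\varphi$ with $0\le\varphi\le1$ and compact support in $(0,1)^d$. Extend it periodically and put $\varphi_m(u)=\varphi(mu)$. By (A1), we can arrange that $\mu\{\varphi_m=1\}\ge3/4$ for all $m$. A smooth function whose derivatives of each order $k\le\lceil b\rceil$ are bounded by $Am^k$ has Hölder norm of order $b$ at most $KAm^b$. Below, $h>0$ is a small constant.

*Step 1: the term $r_n$.* Let $t=hr_n$ and $\mathbf a(u)=t\varphi_{m_*}(u)\iota_{l(u)}\mathbf e_j$, with independent fair $\iota_l\in\{0,1\}$ and $N(0,1)$ errors. These laws lie in both smoothness classes.

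Changing one $\iota_l$ gives Kullback–Leibler divergence at most $Knt^2m_*^{-d}\le Kh^2$. So each point of $\{\varphi_{m_*}=1\}$ is misclassified with average probability at least $1/2-Kh$. If this set has mass $\pi_0\ge3/4$, then (3) and (4) imply

$$\pi_0(1/2-Kh)\le2\alpha+2\gamma\pi_0.$$

For small $h$ this forces $\alpha\ge1/10$.

For the other term of (2), let $A_\circ$ be the median and put $t_n'=A_\beta^{1-\rho}A_\circ^\rho$. Let $C$ be $A_\beta^2$ times a maximizer for $\omega(A_\circ^2/A_\beta^2)$. Then

$$\operatorname{tr}C\le A_\beta^2,\qquad\operatorname{sd}(\mathbf x^\top C\mathbf x)\le A_\circ^2,\qquad C_{jj}\ge c(t_n')^2.$$

Either $A_\circ\le n^{-1/4}$ or $A_\circ=A_s$.

*Step 2: the case $A_\circ\le n^{-1/4}$.* On the $m_\beta$-grid, take independent copies $\boldsymbol\xi_l$ of $\boldsymbol\xi(C)$ from (A.1). Apply Lemma 3 with

$$\boldsymbol\eta_0=h\varphi_{m_\beta}\boldsymbol\xi_{l(\cdot)},\qquad\boldsymbol\eta_1=0,\qquad t=\tau=h\sqrt{C_{jj}}.$$

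The smoothness restrictions hold for small $h$, and $\theta\le Kh^2\le1/2$.

We have $\eta_{0j}=-\tau$ wherever $\varphi_{m_\beta}=1$ and the cube has $\chi_0=-1$. The mass of this set has mean at least $3/8$ and variance at most $Km_\beta^{-d}\to0$. It exceeds $1/5$ with probability tending to one. Lemma 3 gives $\alpha_n(t)\ge1/10$ for large $n$.

*Step 3: the case $A_\circ=A_s$.* Let $C_0$ be the orthogonal projection of $C$ onto $\mathcal N$. Then $\|C-C_0\|\le\lambda:=KA_s^2$. Consequently

$$\tilde C:=C_0+\lambda I\succeq C,\qquad\operatorname{tr}\tilde C\le KA_\beta^2.$$

If $C_{jj}<4\lambda$, then $t_n'\le KA_s\le Kr_n$ and Step 1 suffices. Assume therefore that $C_{jj}\ge4\lambda$.

Take independent copies $\boldsymbol\xi_l$ of $\boldsymbol\xi(\tilde C)$ on the $m_\beta$-grid, and independent sign vectors $\boldsymbol\chi_{l'},\boldsymbol\chi'_{l'}$ on the $m_s$-grid. With $\psi=\pi\varphi_{m_\beta}/2$, define

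$$\boldsymbol\eta_0=h\varphi_{m_s}\big\{\sin\psi\ \boldsymbol\xi_{l(\cdot)}+\sqrt\lambda\,\cos\psi\ \boldsymbol\chi_{l'(\cdot)}\big\},\qquad\boldsymbol\eta_1=h\sqrt\lambda\,\varphi_{m_s}\boldsymbol\chi'_{l'(\cdot)}.$$

Both functions are smooth, because each label is multiplied by a factor that vanishes near the boundary of its cube. Their $k$th derivatives are bounded by $KhA_\beta m_\beta^k$ and $KhA_sm_s^k$, respectively. So the smoothness restrictions hold for small $h$.

The two covariance matrices differ by

$$h^2\varphi_{m_s}^2\sin^2\psi\,(\tilde C-\lambda I)=h^2\varphi_{m_s}^2\sin^2\psi\;C_0\in\mathcal N.$$

Hence $\bar q=0$. Each of the three block fields costs at most $Kh^2$, so $\theta\le1/2$ for small $h$.

Put $\tau=h\tilde C_{jj}^{1/2}$ and $t=\tau/2\ge ct_n'$. Then $\tau+\eta_{1j}\ge t$. On the set $\{\varphi_{m_s}=\varphi_{m_\beta}=1\}$, which has mass at least $1/2$, we have $\eta_{0j}=\chi_0\tau$. The part with $\chi_0=-1$ has mean mass at least $1/4$ and vanishing variance. As in Step 2, $\alpha_n(t)\ge1/10$ for large $n$.

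Since $t_n=\max(r_n,t_n')$ and $\alpha_n$ is monotone, the proof is complete. ∎

**Proof of Theorem 2.** A blind law has $\omega(0)>0$, so $\rho=0$. Suppose the law is not blind. If $\mathcal N$ contains no nonzero positive semidefinite matrix, compactness gives $\operatorname{tr}C\le K\operatorname{sd}(\mathbf x^\top C\mathbf x)$ for all $C\succeq0$, and so $\rho=1$.

Otherwise we use facial reduction, following Sturm (2000). For a subspace $F\subset\mathbb R^p$, let $\mathbb S(F)$ be the symmetric matrices with range in $F$. Start from $F_0=\mathbb R^p$, and stop at $F_l$ if some positive semidefinite element of $\mathcal N$ has range exactly $F_l$.

If we do not stop, separation within $\mathbb S(F_l)$ gives a nonzero $M_l\succeq0$ in $\mathbb S(F_l)$ that is orthogonal to $\mathcal N\cap\mathbb S(F_l)$. Write $M_l=M_l'+M_l''$ with $M_l'\perp\mathcal N$ and $M_l''\perp\mathbb S(F_l)$, and put $F_{l+1}=F_l\cap\ker M_l$.

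By induction, every positive semidefinite element of $\mathcal N$ has range in every $F_l$. The dimensions decrease strictly and stay positive, so the process stops at some $L\le p-1$. The law is not blind, so $\mathbf e_j\perp F_L$.

Let $C$ be feasible for $\omega(v)$ with $v\le1$. Let $P_l$ project onto $F_l$, and put $z_l=\langle I-P_l,C\rangle$. Then $z_0=0$, and positivity of $C$ gives $\|C-P_lCP_l\|\le2\sqrt{z_l}$. Therefore

$$z_{l+1}-z_l\le K\langle M_l,C\rangle=K\langle M_l',P_lCP_l\rangle\le K(v+\sqrt{z_l}).$$

By induction, $z_l\le Kv^{2^{1-l}}$ for $l\ge1$. Hence $C_{jj}\le z_L\le Kv^{2^{2-p}}$. This proves (a) and (b). Examples 2 and 3 prove the remaining statements. ∎

**Proof of Corollary 1.** Here $A_\beta=1$ and $A_s\le r_n\le n^{-1/4}$, so (2) equals $n^{-\rho/4}$. Apply Theorems 1 and 2 and Example 1. ∎

**Proof of Theorem 3.** *Upper bound.* Write $\Delta=\Delta_n(t/6)$. Replacing a perturbation by zero with a fixed probability multiplies $P(|\xi_j|\ge t/6)$ and $\bar q_{\boldsymbol\xi}$ by the same factor. So every perturbation satisfies

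$$P(|\xi_j|\ge t/6)-\Delta\sqrt n\,\|\bar q_{\boldsymbol\xi}\|_2\le\Delta.$$

The pairs $(P(|\xi_j|\ge t/6),\bar q_{\boldsymbol\xi})$ form a convex set. The functions $g(U,\mathbf x)$ with $E(g\mid U)=0$ and $\|g\|_2\le1$ form a weakly compact convex set. For a function that is continuous and affine in each argument on two convex sets, one of them compact, infimum and supremum may be exchanged (Sion, 1958). Hence there is one such $g$ for which

$$P(|\xi_j|\ge t/6)\le\Delta\big[1+\sqrt n\,E\{g\,(\mathbf x^\top\boldsymbol\xi)^2\}\big]\quad\text{for all perturbations }\boldsymbol\xi.\tag{C.3}$$

Let $T_g$ be the validation average of $gR^2$. Given the pilot, it has mean $D=E\{g(\mathbf x^\top\boldsymbol\delta)^2\}$ and variance at most $K/n$. So $|T_g-D|\le Kn^{-1/2}$ with probability at least $1-\gamma/2$.

Select $\{|\hat a_j|\ge t/2\}$ if $T_g\le K_3n^{-1/2}$, and the empty set otherwise. When this test passes and the deviation bound holds, (C.3) with $\boldsymbol\xi=\boldsymbol\delta(U)/3$ gives

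$$\mu\{|\delta_j|\ge t/2\}\le K\Delta.$$

This set contains the falsely selected points and the missed points with $|a_j|\ge t$. In particular, (3) holds with $\alpha=K\Delta$.

On $\mathcal H(s)$, Lemma 1 gives $D\le\|\boldsymbol\delta\|_4^2\le Kn^{-1/2}$ with probability at least $1-\gamma/2$. For $K_3$ large, the test passes whenever both this and the deviation bound hold. This gives (4).

*Lower bound.* We may assume $t\le1/3$. Take a perturbation with $\|\bar q_{\boldsymbol\xi}\|_2\le n^{-1/2}$. Put $y=3t/|\xi_j|$ if $|\xi_j|\ge3t$, and $y=1$ otherwise. Draw $\vartheta$ from $\pm y,\pm\sqrt{2-y^2}$ with equal probabilities.

Given $U$, the vector $\vartheta\boldsymbol\xi/3$ has mean zero and one ninth of the second moments of $\boldsymbol\xi$. Its norm is below $1/2$. Its $j$th coordinate equals $-t$ with probability at least $P(|\xi_j|\ge3t)/4$.

Represent this vector as $F(U,\zeta)$ with $\zeta$ independent of the design, and let $\boldsymbol\eta_0$ be the corresponding block field on the $m$-grid. Apply Lemma 3 with $\boldsymbol\eta_1=0$ and $\tau=t$, and let $m\to\infty$. Then $\limsup\theta\le1/9$, and the variance of $\mu\{\eta_{0j}=-t\}$ tends to zero. Hence $2\alpha_n(t)\ge P(|\xi_j|\ge3t)/4$. Take the supremum over $\boldsymbol\xi$. ∎

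**Proof of Theorem 4(a).** The sets and least-norm matrices used here and below are semialgebraic functions of the moments, and hence measurable.

First fix $u\notin\mathcal B_j$. Its conditional law has exponent $\rho>0$ by Theorem 2. By the minimax theorem and (5),

$$\max_{\|M\|\le2^k}\lambda_{\min}\{\Gamma_u(M)-\mathbf e_j\mathbf e_j^\top\}=\min_{C\succeq0,\ \operatorname{tr}C=1}\{2^k\|\Gamma_u(C)\|-C_{jj}\}\ge-K(u)2^{-k\rho}.\tag{C.4}$$

For the last step, distinguish whether or not $\|\Gamma_u(C)\|\ge2^{-k}$. The right side exceeds $-k^{-6}/2$ for all large $k$.

Put $\Lambda_i=\int(\|\hat\Omega_i-\Omega\|+\|\hat\Gamma_{i,u}-\Gamma_u\|_{\rm op})\,d\mu$. For known moments this is zero. For Hölder moments, the bias on a cube is at most $Km^{-c}$, and the expected sampling error on a cube $J$ is at most $K\{2^i\mu(J)\}^{-1/2}$. Thus

$$E\Lambda_i\le K\{m^{-c}+(m^d2^{-i})^{1/2}\}.$$

By the Borel–Cantelli lemma, $\Lambda_i$ decays geometrically, almost surely.

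Let $k\ge B$, and now write $\boldsymbol\delta=\mathbf a-\hat{\mathbf a}_{ik}$. Then $|\boldsymbol\delta|\le2k$, and the residual satisfies $E(R^4\mid U,\mathbf x)\le(4k)^4$. Given the fitting sample, $T_{ik}$ has variance at most $4^{k+1}(4k)^42^{-i}$ and mean

$$D_{ik}=\int\big\{\boldsymbol\delta^\top\Gamma_u(M_{ik})\boldsymbol\delta+\langle M_{ik},\Omega-\hat\Omega_i\rangle E(R^2\mid U=u)\big\}\,d\mu .$$

The definition of $M_{ik}$ gives

$$D_{ik}\ge\int_{G_{ik}}\delta_j^2\,d\mu-4k^{-4}-16k^22^k\Lambda_i,\tag{C.5}$$

$$|D_{ik}|\le2^{k+1}\|\mathbf x^\top\boldsymbol\delta\|_2^2+16k^22^k\Lambda_i.$$

Fix $k\ge B$. Over the fitting class, the empirical mean of $(\mathbf x^\top\mathbf f)^2-2Y\mathbf x^\top\mathbf f$ differs from its expectation by $O_P\{(m^d2^{-i})^{1/2}\}$ uniformly in $\mathbf f$. This follows by summing the errors of the moments of $\mathbf x\mathbf x^\top$ and $\mathbf xY$ over cubes. The cube averages of $\mathbf a$ belong to the class and converge to $\mathbf a$ in $L^2(\mu)$. Hence $\|\mathbf x^\top\boldsymbol\delta\|_2\to0$ and $T_{ik}\to0$ in probability as $i\to\infty$. Almost surely, every level $k\ge B$ therefore passes at some first round $i(k)\ge k^2$.

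By Chebyshev's inequality, the probabilities of $|T_{ik}-D_{ik}|>k^{-4}$ are summable over all pairs with $B\le k\le\sqrt i$. Almost surely, for all large $k$ and $i=i(k)$, we thus have $D_{ik}\le2k^{-4}$ and $2^k\Lambda_i\le k^{-8}$. By (C.5), with $i=i(k)$ in each term,

$$\sum_{k\ge B}\int\big\{k^2\delta_j^21_{G_{ik}}+k^62^k\|\hat\Gamma_{i,u}-\Gamma_u\|_{\rm op}\big\}\,d\mu<\infty.$$

Both terms of the integrand therefore tend to zero almost everywhere. By the second term and (C.4), almost every $u\notin\mathcal B_j$ lies in $G_{i(k),k}$ for all large $k$. By the first term, $k|\delta_j(u)|\to0$ at almost every such point. Thresholding at $1/k$ is then eventually correct. The level in use tends to infinity with $n$, which proves (a). ∎

**Proof of Theorem 4(b) and (c).** We use a diagonal construction in the tradition of Devroye (1982). On $\mathcal B_j$, let $C(u)$ be the matrix of least norm with $C\succeq0$, $C_{jj}=1$ and $\Gamma_u(C)=0$. Put $\mathbf c(u)=C(u)\mathbf e_j$. Choose $\mathcal B'\subset\mathcal B_j$ on which $C$ is bounded and with $\mu(\mathcal B_j\setminus\mathcal B')\le\kappa/2$.

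Start with $\mathbf a^{(0)}=0$ and $n_0=1$. Suppose that $\mathbf a^{(k-1)}$ is smooth, with nonnegative $j$th coordinate and norm at most $1/3$. Let $\pi_k=\kappa2^{-k}/8$, let $\iota$ be Bernoulli with mean $\pi_k$, and let $\boldsymbol\chi$ be an independent sign vector. Define

$$\mathbf b(u)=h\pi_k\mathbf e_j+h1_{\mathcal B'}(u)\Big\{(\iota-\pi_k)\mathbf c+\sqrt{\pi_k(1-\pi_k)}\,(C-\mathbf c\mathbf c^\top)^{1/2}\boldsymbol\chi\Big\},$$

with $h>0$ so small that $|\mathbf b|\le4^{-k}/n_{k-1}$. Its mean is $h\pi_k\mathbf e_j$, and its covariance is $h^2\pi_k(1-\pi_k)C(u)1_{\mathcal B'}(u)$. Also $b_j\ge0$ everywhere, and $b_j=h\iota$ on $\mathcal B'$.

Generate $Y=\mathbf x^\top(\mathbf a^{(k-1)}+\mathbf b)(U)+Z$, with fresh $(\iota,\boldsymbol\chi)$ and $Z\sim N(0,1)$ for each observation. The conditional variance depends only on $U$. So this law lies in $\mathcal P(1)$. Its coefficient $\mathbf a^{(k-1)}+h\pi_k\mathbf e_j$ is smooth with positive $j$th coordinate. By hypothesis, there is $n_k>n_{k-1}$ with $E\mu(\mathcal B_j\setminus\hat S_{n_k})\le\pi_k$ under this law.

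Now draw $(\iota,\boldsymbol\chi)$ once per cube, on a grid so fine that two of the $n_k$ observations share a cube with probability at most $\pi_k$. This changes the law of the sample by at most $\pi_k$ in total variation. Averaging over the labels, we find a realization $\mathbf b$ for which

$$E_{\mathbf a^{(k-1)}+\mathbf b}\,\mu(\mathcal B_j\setminus\hat S_{n_k})+\mu(\mathcal B'\cap\{b_j\ne0\})\le3\pi_k,\tag{C.6}$$

where the errors are now $N(0,1)$.

We next smooth $\mathbf b$ in three steps. Round its coordinates toward zero on a fine lattice. Approximate the resulting simple function by a step function on a grid with the same set of values. Then mollify at a small scale. These steps preserve the norm bound and $b_j\ge0$. They change $\mathbf b$ by arbitrarily little in $L^2(\mu)$, and they lose arbitrarily little of the set $\{b_j=0\}$. The Gaussian sample law is continuous in total variation under $L^2$ changes of the coefficient. So a smooth $\mathbf b^{(k)}$ satisfies (C.6) with $4\pi_k$ on the right. Put $\mathbf a^{(k)}=\mathbf a^{(k-1)}+\mathbf b^{(k)}$.

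The functions $\mathbf a^{(k)}$ converge uniformly to a continuous $\mathbf a$ with $|\mathbf a|\le1/3$, and

$$\mu(\mathcal B_j\cap S)\le\kappa/2+\sum_k4\pi_k=\kappa.$$

Since $\|\mathbf a-\mathbf a^{(k)}\|_\infty\le4^{-k}/n_k$, the laws of $n_k$ observations under $\mathbf a$ and $\mathbf a^{(k)}$ are within $4^{-k}$ in total variation. Hence

$$E_{\mathbf a}\mu(\mathcal B_j\setminus\hat S_{n_k})\le4\pi_k+4^{-k}\to0.$$

This proves (b). For (c), repeat the argument with $\mathcal B'=[0,1]^d$ and $C=\mathbf e_j\mathbf e_j^\top$. Blindness was used only to make the variance of the comparison law free of $\mathbf x$. ∎
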